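# UNIQUE HARM THRESHOLDS FOR CONSISTENCY REGULARIZATION AT FINITE SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A consistency penalty that conflicts with the prediction target eventually does worse than unregularized training. Recent work predicts when this happens, to leading order, in a linear model with two spectral blocks. That prediction leaves open which estimator is better at a specified sample size, and whether the ranking reverses only once. We answer both questions for arbitrary population penalty matrices in dimension $d$. Under fourth-moment conditions, the two risks cross at most once after $O(d)$ examples, and any such crossing lies within $O(d)$ examples of an explicit prediction. The constants do not depend on the augmentation, mask, penalty weight, target or noise level. For Gaussian features, both bounds become $2d+O(1)$. This is sharp up to the additive constant: a fixed penalty can hurt with $2d-1$ examples, help with $2d$, and later hurt again. In the Gaussian two-block model, the ranking reverses at most once over all sample sizes with finite least-squares risk. The reversal comes after the leading-order prediction, by at most $d+1$ examples.

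## 1 INTRODUCTION

A consistency penalty asks a predictor to give similar outputs on two views of an input. When the views have different targets, the penalty lowers variance and adds bias. More data shrinks the first effect and leaves the second in place. A *harm threshold* is the sample size at which the balance turns against the penalty.

Anonymous (2027, Theorem 3) derives such a threshold for linear regression. The theorem assumes one unpenalized block of features, one block penalized with a common strength, and eighth moments of the features and the inverse sample covariance. It expands the risk difference in fixed dimension. The remainder has an unspecified constant, so harm follows only for sufficiently large samples. The accompanying simulations place every crossing later than predicted.

Using a threshold requires two further facts. We need a bound on its distance from the actual crossing. We also need to know that a penalty that has become harmful stays harmful. The second fact concerns consecutive sample sizes, and it can fail even for Gaussian features.

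We study both through an *effective sample size* $N_n$. The penalty is harmful exactly when $N_n$ exceeds the leading-order prediction. Bounds on $N_n-n$ locate the crossing, and positivity of $N_{n+1}-N_n$ makes it unique.

We prove three main results.

- Under four moments, every penalty has at most one crossing after $O(d)$ examples, located to within $O(d)$ examples (Theorem 3). This implies the earlier expansion and extends its conflict-based threshold to all spectra (Corollary 4).
- For Gaussian features, the starting point for uniqueness and the worst-case location error are both $2d+O(1)$ (Theorem 5 and Proposition 7).
- For two Gaussian blocks, $N_n$ is strictly increasing and $n-d-1<N_n<n$ for every $n\ge d+2$ (Theorem 6).

## 2 RELATED WORK

**Augmentation and approximate invariance.** Chen et al. (2020), Yang et al. (2023) and Lin et al. (2024) analyze the bias and variance induced by augmentation. The closest work is Anonymous (2027), whose model and leading-order risk we adopt. Mohammad et al. (2026) and Wong & Klute (2026) obtain first-order crossing sizes for weight tying and separable covariance models. Morisset et al. (2026) approximate the risk of augmented feature regression in the proportional regime.

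**Comparisons with least squares.** Fixed-design comparisons of ridge regression with least squares are classical (Theobald, 1974; Obenchain, 1978). For Gaussian features, the exact risk after deleting variables (Breiman & Freedman, 1983) gives the infinite-weight endpoint of Theorem 6. Mourtada (2022) bounds the expected least-squares risk under small-ball and fourth-moment conditions.

**Risk approximations and monotonicity.** Deterministic equivalents describe ridge risk asymptotically (Dobriban & Wager, 2018; Wu & Xu, 2020) and with finite-sample errors (Cheng & Montanari, 2024). The main term in our Gaussian analysis has their form. We additionally control how the error changes when one example is added, which lets us order consecutive sample sizes. Nakkiran et al. (2021) and Patil et al. (2024) study monotonicity of one risk curve, whereas we compare two.

**Proof techniques.** Our general bound combines the first-order cancellation behind the jackknife with exchangeability and rank-one updates. Mourtada & Rosasco (2022) use the latter two tools, together with matrix convexity, for ridge regression. The Gaussian proofs use the Stein–Haff identity (Haff, 1979), the Poincaré inequality and the FKG inequality (Karlin & Rinott, 1980). Positive dependence of Wishart eigenvalues is due to Dykstra & Hewett (1978). We show that it survives a reweighting needed here.

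## 3 CONSISTENCY RISK AND EFFECTIVE SAMPLE SIZE

We first reduce the risk comparison to a sequence that does not involve the noise level.

### 3.1 Linear model and masked penalty

We observe $n$ i.i.d. examples with $y=\langle\theta^\star,\phi(x)\rangle+\epsilon$ and $\phi(x)\in\mathbb R^d$. The noise satisfies $\mathbb E[\epsilon\mid\phi]=0$ and $\mathbb E[\epsilon^2\mid\phi]=\sigma^2>0$. For a possibly random augmentation $A$ and a mask $\hat V\in\{0,1\}$, put
$$\Sigma=\mathbb E[\phi\phi^\top]\succ0,\qquad \Sigma_{\hat V}=\mathbb E\big[\hat V\,(\phi(x)-\phi(Ax))(\phi(x)-\phi(Ax))^\top\big].$$
The penalized estimator minimizes the mean squared training error plus the quadratic form with matrix $\lambda\Sigma_{\hat V}$. The weight $\lambda>0$ stays fixed as $n$ varies. Let $\Delta_n$ be its expected prediction risk minus that of least squares.

We use whitened coordinates:
$$z=\Sigma^{-1/2}\phi(x),\qquad \theta=\Sigma^{1/2}\theta^\star,\qquad P=\lambda\Sigma^{-1/2}\Sigma_{\hat V}\Sigma^{-1/2}.$$
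Rotate so that $P=\operatorname{diag}(p_1,\dots,p_d)$. This does not require $\Sigma$ and $\Sigma_{\hat V}$ to commute. Throughout, $P\theta\neq0$, meaning that the penalty conflicts with the target. Write
$$S_n=\frac1n\sum_{i\le n}z_iz_i^\top,\qquad Q_n=(S_n+P)^{-1}.$$
Unlabelled matrix norms are operator norms.

### 3.2 The effective sample size

The bias and the rescaled variance saving are
$$b_n=\mathbb E\|Q_nP\theta\|^2,\qquad g_n=\mathbb E\operatorname{tr}\big(S_n^{-1}-Q_nS_nQ_n\big).$$
Replacing $S_n$ by $I$ gives their population values and the leading-order crossing:
$$b=\sum_j\frac{\theta_j^2p_j^2}{(1+p_j)^2},\qquad g=\sum_j\frac{p_j(p_j+2)}{(1+p_j)^2},\qquad n_0=\frac{\sigma^2g}{b}.\tag{1}$$

**Definition 1** (Effective sample size)**.** When $b_n$ and $g_n$ are finite, set $N_n=n\,\dfrac{b_n/b}{g_n/g}$.

**Lemma 2** (Exact comparison)**.** *When $b_n$ and $g_n$ are finite, $g_n>0$ and*
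$$\Delta_n=b_n-\frac{\sigma^2g_n}{n}=\frac{b\,g_n}{n\,g}\,(N_n-n_0).\tag{2}$$

The proof is in Appendix A.1. We say that the risks have a *single crossing* on a range of sample sizes if, within that range, $\Delta_n\ge0$ implies $\Delta_{n'}>0$ for all $n'>n$. This allows harm throughout the range. By (2), single crossing holds for every noise level exactly when $N_n$ is strictly increasing.

## 4 HARM THRESHOLDS UNDER FOUR MOMENTS

We bound the effective sample size and its increments, then express the threshold through the conflict between the two views.

### 4.1 Uniqueness and location

**Assumption 1** (Four moments)**.** There are $K,M\ge1$ and an integer $n_1$ such that $\mathbb E\langle v,z\rangle^4\le K\|v\|^4$ for all $v$, and $\mathbb E\max\{1,\|S_n^{-1}\|\}^4\le M$ for all $n\ge n_1$.

The eighth-moment conditions of Anonymous (2027) imply this assumption. Under a small-ball condition, $M$ and $n_1/d$ can be bounded independently of dimension (Mourtada, 2022, Corollary 4).

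**Theorem 3** (Finite-sample harm threshold)**.** *Under Assumption 1, let $L=400KMd$. For every $P\succeq0$, every $\theta$ with $P\theta\ne0$, and every $n\ge\max\{n_1+1,8L\}$,*
$$|N_n-n|\le3L,\qquad |N_{n+1}-N_n-1|\le\frac{5L}{n},\tag{3}$$
$$\Big|\Delta_n-\Big(b-\frac{\sigma^2g}{n}\Big)\Big|\le\frac Ln\Big(b+\frac{\sigma^2g}{n}\Big).\tag{4}$$
*On this range the risks have a single crossing. The penalty strictly helps for $n<n_0-3L$ and strictly hurts for $n>n_0+3L$.*

Appendix A.2 gives the proof. The bounds are uniform over arbitrarily weak, strong or ill-conditioned penalties.

In the *two-block model*, $P$ has $d_1$ eigenvalues equal to $p>0$ and the rest zero. In the notation of Anonymous (2027), $p=\lambda\mu/\rho$, where $\rho$ and $\mu$ are the feature and penalty eigenvalues of the penalized block. With $B_\infty=\sum_{j:p_j>0}\theta_j^2$,
$$b-\frac{\sigma^2g}{n}=\Big(\frac p{1+p}\Big)^2\Big[B_\infty-\frac{\sigma^2d_1}{n}\Big(1+\frac2p\Big)\Big].$$
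Thus (4) contains their expansion, with an explicit remainder.

### 4.2 A threshold in terms of conflict

For a general penalty, let $d_1=\operatorname{rank}P$ and define $B_\infty$ as above. With $\eta=\langle\theta^\star,\phi\rangle$, the conflict on selected pairs is
$$\Gamma=\mathbb E\big[\hat V(\eta(x)-\eta(Ax))^2\big]=\theta^\top P\theta/\lambda.$$

**Corollary 4** (Conflict threshold for every spectrum)**.** *If $Ax$ and $x$ have the same law, then*
$$n_0\le n^\star:=\frac{4\sigma^2d_1}{\Gamma}\Big(1+\frac{2B_\infty}{\lambda\Gamma}\Big).$$
*Hence, under Assumption 1, $\Delta_n>0$ for every $n>n^\star+3L$ in the range of Theorem 3.*

The proof is in Appendix A.3. With two blocks, $B_\infty/\Gamma=\rho/\mu$. Without masking, $\Gamma$ is at least the product $\pi\gamma^2$ of violation mass and squared violation gap used by Anonymous (2027). In their setting, $n^\star$ is therefore no larger than their leading-order threshold.

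## 5 SHARP THRESHOLDS

Gaussian features allow us to identify the best constants. Here *Gaussian features* means $\phi(x)\sim\mathcal N(0,\Sigma)$. The noise need not be Gaussian.

### 5.1 Arbitrary penalties

**Theorem 5** (Uniqueness after twice the dimension)**.** *There is an absolute constant $C$ with the following property. For Gaussian features, every $P\succeq0$, every $\theta$ with $P\theta\ne0$, and every $n\ge2d+C$,*
$$N_{n+1}>N_n,\qquad \frac{(n-d)^2}{n}-C\le N_n\le\frac{n^2}{n-d}+C.\tag{5}$$
*In particular, $|N_n-n|\le2d+C$. On this range the risks have a single crossing, with $\Delta_n<0$ for $n<n_0-2d-C$ and $\Delta_n>0$ for $n>n_0+2d+C$.*

The proof (Appendices A.4 and A.5) shows that the relative growth of $N_n$ is at least that of $n^2/(n-d)$, up to $O(n^{-2})$ per example. This comparison function has its minimum at $n=2d$.

### 5.2 Two blocks

A common penalty eigenvalue gives a stronger conclusion. It holds for all $n\ge d+2$, which is exactly when Gaussian least squares has finite expected risk.

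**Theorem 6** (Two-block threshold at every sample size)**.** *In the two-block model with Gaussian features, for every $n\ge d+2$,*
$$N_{n+1}>N_n,\qquad n-d-1<N_n<n.$$
*The risks therefore have a single crossing, with*
$$\Delta_n<0\ \text{ for } d+2\le n\le n_0,\qquad \Delta_n>0\ \text{ for } n\ge n_0+d+1.$$
*Both bounds are sharp: $N_n\to n-d-1$ as $p\to\infty$, and $N_n\to n$ as $p\to0$ when $n\ge d+6$.*

Appendix A.6 gives the proof. The theorem explains the late crossings in Family A of Anonymous (2027), which has Gaussian features, a population penalty and $d=60$. For example, violation mass $0.3$ gives $n_0=320$. That penalty helps for $62\le n\le320$ and hurts for every $n\ge381$.

### 5.3 Matching lower bounds

**Proposition 7** (Sharpness)**.**

*(i) For Gaussian features and every $d\ge5$, there are a marginal-preserving augmentation, a weight, a target and a noise level such that $\Delta_n>0$ for $d+4\le n\le2d-1$, $\Delta_{2d}<0$, and $\Delta_n>0$ for all large $n$.*

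*(ii) For Gaussian features, $d\ge2$ and $n\ge d+4$, we have $\sup_{P,\theta}N_n>n^2/(n-d)$. At $n=2d+c$ with $c\ge2$, this gives $\sup_{P,\theta}(N_n-n)>2d-c$.*

*(iii) For every $d$ and $K\ge3$, some feature law satisfies Assumption 1 with this $K$, an absolute $M$ and $n_1=2d+O(1)$, and has*
$$\liminf_{n\to\infty}\ \sup_{P,\theta}\,(n-N_n)\ge K(d+2)/3-1.$$

The constructions are in Appendix A.7. Parts (i) and (ii) show that the starting point $2d+C$ and the bound $|N_n-n|\le2d+C$ are optimal up to additive constants. Part (iii) shows that the order $Kd$ of the location error in Theorem 3 is necessary.

## 6 CONCLUSION

Once the sample exceeds a multiple of the dimension, a harmful consistency penalty stays harmful, and the leading-order threshold is accurate to a multiple of the dimension. For Gaussian features the sharp multiple is two in both statements. Like the theorem they strengthen, these results assume a well-specified linear model, homoscedastic noise and a population penalty matrix. They do not cover a penalty estimated from the training inputs. The constant in Theorem 3 is not optimized, and the additive constant in Theorem 5 is not computed.

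## AI USE STATEMENT

An AI system produced the results, proofs and text. No experiments or machine checks were run.

## A DEFERRED STATEMENTS AND PROOFS

We omit the subscript on $S_n$ and $Q_n$ when the sample size is fixed.

### A.1 The exact comparison (Lemma 2)

The whitened error of the penalized estimator is $-QP\theta+Q\,n^{-1}\sum_iz_i\epsilon_i$. Its expected squared norm is $b_n+\sigma^2\mathbb E\operatorname{tr}(QSQ)/n$. Least squares has excess risk $\sigma^2\mathbb E\operatorname{tr}S^{-1}/n$. Subtracting gives the first equality in (2), and Definition 1 gives the second. Finally,
$$S^{-1}-QSQ=Q(2P+PS^{-1}P)Q\tag{6}$$
is positive semidefinite and nonzero, so $g_n>0$. □

### A.2 The finite-sample harm threshold (Theorem 3)

The relative bias and relative variance saving are both averages of one kind of inner product. We bound the effect of one example on it.

**Lemma 8** (One additional example)**.** *Under Assumption 1, let $P,\tilde P\succeq0$ and $\|v\|=1$. Define*
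$$F(S)=\big\langle(S+P)^{-1}(I+P)v,\ (S+\tilde P)^{-1}(I+\tilde P)v\big\rangle,\qquad J_n(P,\tilde P,v)=\mathbb EF(S_n).$$
*For $n\ge\max\{n_1+1,12\}$,*
$$|J_{n+1}-J_n|\le\frac L{(n+1)^2},\qquad|J_n-1|\le\frac Ln.\tag{7}$$

*Proof.* **A deterministic bound.** Take $S\succ0$, $Y\ge\|S^{-1}\|$, $Q=(S+P)^{-1}$ and $u=Q(I+P)v$. Since $QP=I-QS$,
$$S^{1/2}u=(I-S^{1/2}QS^{1/2})S^{1/2}v+S^{1/2}Qv.$$
We have $0\preceq S^{1/2}QS^{1/2}\preceq I$ and $QSQ\preceq Q\preceq YI$. Hence
$$u^\top Su\le2(v^\top Sv+Y),\qquad\|u\|^2\le2Y(v^\top Sv+Y).\tag{8}$$
The average $v^\top S_nv$ has $L^2$ norm at most $\sqrt K$. By (8) and Hölder's inequality, the sequence $F(S_n)$, $n\ge n_1$, is bounded in $L^{4/3}$. It tends to $1$ almost surely, so $J_n\to1$. The second bound in (7) therefore follows by summing the first.

**Interpolation.** Put $\xi=z_{n+1}$, $D=\xi\xi^\top-S_n$, $h=1/(n+1)$ and $f(t)=F(S_n+tD)$. Then $f(h)=F(S_{n+1})$. Fix $t\in[0,h]$ and set
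$$U=(1-t)S_n,\qquad Y=\max\{1,\|U^{-1}\|\},\qquad G=Y+v^\top S_nv.$$
Let $Q,u$ be evaluated at $S_n+tD=U+t\xi\xi^\top$, and let $Q_0,u_0$ be evaluated at $U$. Tildes denote the same objects for $\tilde P$. Differentiation gives
$$f''(t)=2\langle QDQDu,\tilde u\rangle+2\langle QDu,\tilde QD\tilde u\rangle+2\langle u,\tilde QD\tilde QD\tilde u\rangle.\tag{9}$$

**The second derivative.** Write $[w]=(\mathbb E_\xi\|w\|^2)^{1/2}$, holding the first $n$ examples fixed. Since $t\le1/2$ and $G\ge1$, (8) gives
$$[U^{1/2}u]\le\sqrt{3G},\qquad\max\{[u],\|u_0\|\}\le\sqrt{3YG},\tag{10}$$
and likewise with tildes. Since $\|Q^{1/2}U^{1/2}\|\le1$, every vector $w$ satisfies
$$\|Q^{1/2}Dw\|\le Y^{1/2}\|\xi\|\,|\xi^\top w|+2\|U^{1/2}w\|.\tag{11}$$
If $w$ does not depend on $\xi$, Cauchy–Schwarz in each coordinate gives
$$\mathbb E_\xi\big[\|\xi\|^2(\xi^\top w)^2\big]\le Kd\|w\|^2.\tag{12}$$

To apply (12), let $\ell=t\xi^\top Q_0\xi$. The Sherman–Morrison formula yields
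$$Q\xi=\frac{Q_0\xi}{1+\ell},\qquad u=u_0-\frac{t\,Q_0\xi\,(\xi^\top u_0)}{1+\ell}.$$
Also $t|\xi^\top Q_0\tilde Q_0\xi|\le Y(\ell\tilde\ell)^{1/2}\le Y(1+\ell)(1+\tilde\ell)$. Therefore
$$|\xi^\top u|\le|\xi^\top u_0|,\qquad|\xi^\top Q\tilde u|\le|\xi^\top Q_0\tilde u_0|+Y|\xi^\top\tilde u_0|.$$
Combine these bounds with (10)–(12) and $\|U^{1/2}Q\|\le Y^{1/2}$ to obtain
$$[Q^{1/2}Du]\le3Y\sqrt{3KdG},\qquad[Q^{1/2}DQ\tilde u]\le4Y^2\sqrt{3KdG}.$$
The same holds after exchanging the two penalties.

The first inner product in (9) equals $\langle Q^{1/2}Du,Q^{1/2}DQ\tilde u\rangle$, and the third is analogous. The second has magnitude at most $Y\|Q^{1/2}Du\|\,\|\tilde Q^{1/2}D\tilde u\|$. Thus
$$\mathbb E_\xi|f''(t)|\le(24+18+24)\cdot3KdGY^3=198KdGY^3.$$

Let $S^{(i)}$ be the sample covariance of the first $n$ examples without $z_i$. Then $U\succeq\frac{n-1}{n+1}S^{(i)}$, and $(\frac{n+1}{n-1})^4\le2$ for $n\ge12$. Independence of $z_i$ and $S^{(i)}$ gives $\mathbb EY^4\le2M$ and $\mathbb E[Y^3(v^\top z_i)^2]\le2M$. Hence $\mathbb E[GY^3]\le4M$ and $\mathbb E|f''(t)|\le2L$.

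**Cancellation of the first derivative.** Taylor's formula at the right endpoint reads
$$f(h)-f(0)=hf'(h)-\int_0^htf''(t)\,dt.$$
All other terms are integrable, so $f'(h)$ is integrable. Moreover,
$$f'(h)=\frac{n+1}{n}\,F'(S_{n+1})\big[z_{n+1}z_{n+1}^\top-S_{n+1}\big].$$
By exchangeability, replacing $z_{n+1}z_{n+1}^\top$ by any $z_iz_i^\top$ leaves the expectation unchanged. These $n+1$ expressions sum to zero, so $\mathbb Ef'(h)=0$. Thus $|J_{n+1}-J_n|\le2L\cdot h^2/2$. □

*Proof of Theorem 3.* For $v=(I+P)^{-1}P\theta/\sqrt b$, we have $b_n/b=J_n(P,P,v)$. Next, $S^{-1}-QSQ=S^{-1}PQ+QPQ$. Taking traces gives
$$g_n=\sum_j\Big[\frac{p_j}{1+p_j}J_n(P,0,e_j)+\frac{p_j}{(1+p_j)^2}J_n(P,P,e_j)\Big].$$
The coefficients are nonnegative and sum to $g$. Thus both $\beta_n=b_n/b$ and $\omega_n=g_n/g$ satisfy (7), which proves (4).

For $n\ge8L$, both sequences lie in $[7/8,9/8]$. Consequently,
$$\Big|\frac{\beta_n}{\omega_n}-1\Big|\le\frac{16L}{7n},\qquad\Big|\frac{\beta_{n+1}}{\omega_{n+1}}-\frac{\beta_n}{\omega_n}\Big|\le\Big(\frac87+\frac{72}{49}\Big)\frac L{(n+1)^2}.$$
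Since $N_n=n\beta_n/\omega_n$ and $16/7+8/7+72/49<5$, we obtain (3). In particular $N_{n+1}-N_n\ge3/8$. Lemma 2 gives the remaining claims. □

### A.3 The conflict threshold (Corollary 4)

Equal marginals and $(s-t)^2\le2s^2+2t^2$ give $\Sigma_{\hat V}\preceq4\Sigma$, as observed by Anonymous (2027, Remark 9). Thus $p_j\le4\lambda$.

The function $q(t)=(2+t)/(1+t)^2$ decreases on $[0,\infty)$, while $tq(t)$ increases. Hence $g\le4\lambda d_1q(4\lambda)$. By Cauchy–Schwarz,
$$b\ge q(4\lambda)\sum_{j:p_j>0}\frac{\theta_j^2p_j^2}{2+p_j}\ge q(4\lambda)\frac{(\lambda\Gamma)^2}{2B_\infty+\lambda\Gamma}.$$
Dividing proves $n_0\le n^\star$. Theorem 3 gives the harm statement. □

### A.4 Gaussian identities

Let $z\sim\mathcal N(0,I)$. Suppose a matrix function $H(S)$ has derivative $H'(S)[D]=\sum_\alpha\mathsf L_\alpha D\,\mathsf R_\alpha$. Gaussian integration by parts in $z_{ia}$, applied to $(SH)_{ac}=n^{-1}\sum_iz_{ia}(z_i^\top H)_c$, gives the Stein–Haff identity
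$$\mathbb E[SH]=\mathbb EH+\frac1n\sum_\alpha\mathbb E\big[\operatorname{tr}(S\mathsf L_\alpha)\mathsf R_\alpha+\mathsf L_\alpha^\top S\,\mathsf R_\alpha\big].$$
Put
$$m=n-d-1,\qquad k=1-\frac{\operatorname{tr}(SQ)}n,\qquad s=1+\frac{\operatorname{tr}(SQ^2)}n.$$
Taking $H=Q$ and $H=Q^2$, and using $SQ=I-PQ$, gives
$$1=\mathbb E[(p_j+k)Q_{jj}]-\tfrac1n\mathbb E(QSQ)_{jj},\tag{13}$$
$$\mathbb E[sQ_{jj}]=\mathbb E[(p_j+k)(Q^2)_{jj}]-\tfrac2n\mathbb E(QSQ^2)_{jj}.\tag{14}$$

For $H=S^{-1}PQ^2P$, the pairs $(\mathsf L_\alpha,\mathsf R_\alpha)$ are $(-S^{-1},H)$, $(-S^{-1}PQ,Q^2P)$ and $(-S^{-1}PQ^2,QP)$. Taking the trace gives
$$\frac mn\,\mathbb E\operatorname{tr}(S^{-1}PQ^2P)=\mathbb E\Big[\operatorname{tr}(P^2Q^2)+\tfrac2n\operatorname{tr}(PQ)\operatorname{tr}(PQ^2)+\tfrac2n\operatorname{tr}(PQPQ^2)\Big].\tag{15}$$
Now use (6) together with $m+\operatorname{tr}(PQ)=nk-1$ and $\operatorname{tr}(PQPQ^2)=\operatorname{tr}(PQ^2)-\operatorname{tr}(PQ^2SQ)$. This yields
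$$\frac mn\,g_n=\sum_jp_j\,\mathbb E\Big[(p_j+2k)(Q^2)_{jj}-\tfrac2n(QSQ^2)_{jj}\Big].\tag{16}$$

**Integrability.** If $n>d$, these functions are smooth in each example for almost every value of the others. In Appendix A.5, all terms are integrable by (17) below. Appendix A.6 uses only (15), with $P\succ0$ and $n\ge d+2$. There $Q$ is bounded, $z_i^\top S^{-1}z_i\le n$ and $\|S^{-1}z_i\|^2\le n\|S^{-1}\|$. Every term in the integration by parts is then bounded by a multiple of $\|S^{-1}\|+\|z_i\|^2$, which is integrable.

### A.5 Uniqueness after twice the dimension (Theorem 5)

Work on $n\ge2d+C_0$, with $C_0$ a sufficiently large absolute constant. Implied constants do not depend on $n,d,P,\theta$ or $j$.

Call a deterministic sequence *slow* if $a_n=O(1)$ and $a_{n+1}-a_n=O(1/n)$. Sums and products of two slow sequences are slow. So is the reciprocal of a slow sequence bounded away from zero. Write $a_n\doteq a_n'$ if $n(a_n-a_n')$ is slow.

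We use two tail bounds. For $t\ge0$,
$$\mathbb P\big[\|nS_n\|^{1/2}\ge\sqrt n+\sqrt d+t\big]\le e^{-t^2/2}$$
(Davidson & Szarek, 2001). For $t\ge1$ and $n\ge d+4$,
$$\mathbb P\Big[\|S_n^{-1}\|^{1/2}\ge\frac{e\,n\,t}{n-d+1}\Big]\le t^{-(n-d+1)}$$
(Halko et al., 2011, Proposition 10.4). With $\xi=z_{n+1}$, they imply that for each fixed $r$ and large enough $C_0$,
$$\mathbb E\Lambda^r=O(1),\qquad\Lambda=1+\|S_n\|+\|S_n^{-1}\|+\|\xi\|^2/n.\tag{17}$$
Below, $\Lambda_*$ denotes a constant times a fixed power of $\Lambda$, and may change between occurrences. Only finitely many powers are needed.

A *word* is a product of a bounded number of factors $S$ and $Q$.

**Lemma 9** (Slow variation)**.** *Let $X_n$ be a diagonal entry of a word in $S_n,Q_n$, and let $\tau_n$ be $1/n$ times the trace of another word. Then $\mathbb EX_n$, $\mathbb E\tau_n$ and $n\operatorname{Cov}(\tau_n,X_n)$ are slow.*

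*Proof.* **Increments.** Both variables are bounded in magnitude by $\Lambda_*$. The matrix $S_{n+1}-S_n=(\xi\xi^\top-S_n)/(n+1)$ has nuclear norm at most $\Lambda$. By the resolvent identity and telescoping, every word changes by at most $\Lambda_*$ in nuclear norm, and hence in Frobenius norm. Thus $|\tau_{n+1}-\tau_n|\le\Lambda_*/n$.

For $X_n$, first replace $S_n,Q_n$ by $U=nS_n/(n+1)$ and $Q_0=(U+P)^{-1}$. This changes $X_n$ by at most $\Lambda_*/n$. Then substitute
$$S_{n+1}=U+\frac{\xi\xi^\top}{n+1},\qquad Q_{n+1}=Q_0-c\,\frac{Q_0\xi\xi^\top Q_0}{n+1},$$
where $c\in[0,1]$ is random. Each new term is a scalar bounded by $\Lambda_*$ times $(w^\top\xi)(\xi^\top w')/(n+1)$. Here $w,w'$ depend only on $S_n$ and have norm at most $\Lambda_*$. The two linear forms are conditionally Gaussian, so Hölder's inequality gives $\|X_{n+1}-X_n\|_{L^2}=O(1/n)$. The two means are therefore slow.

**Fluctuations.** We apply the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ to the data. Let $\mathsf Z_n$ have rows $z_1,\dots,z_n,0$, and let $\mathsf Z_{n+1}$ have rows $z_1,\dots,z_{n+1}$. A function of $S_n$ with symmetric gradient $\Phi$ has data gradient $2\mathsf Z_n\Phi/n$. Also $\|\mathsf Z_n\|\le\sqrt{n\Lambda}$.

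For $X_n$, the matrix $\Phi$ is a sum of boundedly many rank-one matrices, and $\|\Phi\|_F\le\Lambda_*$. Hence $\operatorname{sd}(X_n)=O(n^{-1/2})$.

For $n\tau_n$, the gradient $\Phi_n$ is a fixed linear combination of words. Thus $\|\Phi_n\|_F\le\sqrt n\Lambda_*$ and $\operatorname{sd}(\tau_n)=O(1/n)$. Furthermore,
$$\nabla(\tau_{n+1}-\tau_n)=\frac{2\big[(\mathsf Z_{n+1}-\mathsf Z_n)\Phi_{n+1}+\mathsf Z_n(\Phi_{n+1}-\Phi_n)\big]}{(n+1)^2}+O(n^{-3})\,\mathsf Z_n\Phi_n.$$
We have $\|\mathsf Z_{n+1}-\mathsf Z_n\|_F\le\sqrt{n\Lambda}$, $\|\Phi_{n+1}\|\le\Lambda_*$ and $\|\Phi_{n+1}-\Phi_n\|_F\le\Lambda_*$. Hence $\operatorname{sd}(\tau_{n+1}-\tau_n)=O(n^{-3/2})$.

It follows that $\operatorname{Cov}(\tau_n,X_n)=O(n^{-3/2})$. Its increment is
$$\operatorname{Cov}(\tau_{n+1}-\tau_n,X_{n+1})+\operatorname{Cov}(\tau_n,X_{n+1}-X_n)=O(n^{-2}).$$
These two bounds prove the last claim. □

*Proof of Theorem 5.* **An expansion with slow error.** Put
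$$\kappa_n=\mathbb Ek\in[1-d/n,1],\qquad s_n=\mathbb Es\ge1,\qquad c_j=\frac{p_j+\kappa_n}{p_j+1}\in[\tfrac12,1].$$
All three are slow by Lemma 9. Define $X^j=(1+p_j)Q_{jj}$ and $Y^j=(1+p_j)^2(Q^2)_{jj}$. The identity
$$(1+p_j)Qe_j=(I+Q-QS)e_j$$
expresses both as fixed linear combinations of diagonal entries of words. It does the same for $(1+p_j)^2(QSQ)_{jj}$ and $(1+p_j)^2(QSQ^2)_{jj}$. Lemma 9 therefore applies to all four, uniformly in $p_j$.

Equation (13), and equation (14) multiplied by $1+p_j$, now give
$$c_j\mathbb EX^j\doteq1,\qquad s_n\mathbb EX^j\doteq c_j\mathbb EY^j.$$
Hence $\mathbb EY^j\doteq s_n/c_j^2$. Since $1/(p_j+2\kappa_n)$ is slow, we also have
$$\frac{(1+p_j)^2}{p_j+2\kappa_n}\,\mathbb E\Big[(p_j+2k)(Q^2)_{jj}-\tfrac2n(QSQ^2)_{jj}\Big]\doteq\mathbb EY^j\doteq\frac{s_n}{c_j^2}.$$

Coordinate sign changes show that $\mathbb EQ^2$ is diagonal, so $b_n=\sum_j\theta_j^2p_j^2\,\mathbb E(Q^2)_{jj}$. Define
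$$b(\kappa)=\sum_j\frac{\theta_j^2p_j^2}{(p_j+\kappa)^2},\qquad g(\kappa)=\sum_j\frac{p_j(p_j+2\kappa)}{(p_j+\kappa)^2}.$$
Each summand of $b_n$ equals the corresponding summand of $s_nb(\kappa_n)$ times a factor $\doteq1$. By (16), the same relation holds between $mg_n/n$ and $s_ng(\kappa_n)$.

Every nonzero summand of $b(\kappa_n)$ or $g(\kappa_n)$ changes by a factor $1+O(1/n)$ from $n$ to $n+1$. The normalized summands therefore change by $O(1/n)$ in $\ell^1$. Averaging uniformly slow sequences with these weights gives a slow sequence, so
$$\frac{b_n}{s_nb(\kappa_n)}\doteq1,\qquad\frac{mg_n}{n\,s_ng(\kappa_n)}\doteq1.$$
Also $m/(n-d)\doteq1$. After enlarging $C_0$ we may divide, obtaining
$$N_n=\tilde N_n\Big(1+\frac{\varepsilon_n}n\Big),\qquad\tilde N_n=(n-d)\,\frac{b(\kappa_n)/b(1)}{g(\kappa_n)/g(1)},\qquad\varepsilon_n\text{ slow}.\tag{18}$$

**Location.** The functions $b(\kappa)$ and $g(\kappa)$ decrease, while $\kappa^2b(\kappa)$ and $\kappa g(\kappa)$ increase. For the last claim, the $j$th summand is $p_jw(1+w)$ with $w=\kappa/(p_j+\kappa)$. Thus
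$$\frac{(n-d)^2}n\le(n-d)\kappa_n\le\tilde N_n\le\frac{n-d}{\kappa_n^2}\le\frac{n^2}{n-d}\le2n.$$
By (18), $N_n-\tilde N_n=O(1)$. This proves the bounds in (5). Both $(n-d)^2/n$ and $n^2/(n-d)$ lie within $2d$ of $n$ when $n\ge2d$.

**Monotonicity.** By exchangeability, $1-\kappa_n=\mathbb E[z_1^\top(nS_n+nP)^{-1}z_1]$. The matrix $nS_n+nP$ increases with $n$, so $\kappa_{n+1}\ge\kappa_n$.

In the other direction,
$$\frac{\kappa_n}{1-d/n}=1+\frac{\mathbb E\operatorname{tr}(PQ_n)}{n-d}.$$
The map $S\mapsto\operatorname{tr}(P(S+P)^{-1})$ is convex, and $S_{n+1}$ is the average of its leave-one-out versions. By Jensen's inequality, the right-hand side is nonincreasing in $n$. Therefore
$$1\le\frac{\kappa_{n+1}}{\kappa_n}\le\frac{1-d/(n+1)}{1-d/n}.$$
Since $\kappa^2b(\kappa)$ increases and $g(\kappa)$ decreases,
$$\frac{\tilde N_{n+1}}{\tilde N_n}\ge\frac{n+1-d}{n-d}\Big(\frac{\kappa_n}{\kappa_{n+1}}\Big)^2\ge\frac{(n+1)^2(n-d)}{n^2(n+1-d)}=1+\frac{n(n-2d)+n-d}{n^2(n+1-d)}\ge1+\frac{n-2d}{n^2}.$$
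Because $\varepsilon_n$ is slow, $\varepsilon_n/n$ has increments $O(n^{-2})$. So, for an absolute $C_1$,
$$\frac{N_{n+1}}{N_n}\ge\Big(1+\frac{n-2d}{n^2}\Big)\Big(1-\frac{C_1}{n^2}\Big).$$
This exceeds $1$ when $n-2d>2C_1$. Lemma 2 completes the proof. □

### A.6 The two-block threshold (Theorem 6)

**Reduction to one Wishart matrix.** Index the unpenalized block by $0$ and the penalized block by $1$. Put
$$d_0=d-d_1,\qquad\nu=n-d_0,\qquad a=np,\qquad m=\nu-d_1-1=n-d-1.$$
Let $W=n(S_{11}-S_{10}S_{00}^{-1}S_{01})$ and $B=S_{00}^{-1}S_{01}$. Then $W$ is a standard $d_1$-dimensional Wishart matrix with $\nu$ degrees of freedom, independent of $B$. Given $S_{00}$, the columns of $B$ are independent $\mathcal N(0,(nS_{00})^{-1})$ vectors (Muirhead, 1982, Theorem 3.2.10). Thus $\mathbb E[I+B^\top B]=cI$ with $0<c<\infty$. If $d_0=0$, take $W=nS$ and $c=1$.

With $R=(W+aI)^{-1}$, the columns of $Q$ in block $1$ form the matrix $n\binom{-B}{I}R$. Also $(S^{-1})_{11}=nW^{-1}$. Rotation invariance and (6) give
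$$b_n=ca^2\frac{B_\infty}{d_1}\,\mathbb E\operatorname{tr}R^2,\qquad g_n=ca^2\,\mathbb E\operatorname{tr}\Big[R^2\Big(\frac2pI+nW^{-1}\Big)\Big].$$
Consequently,
$$N_n=\frac{1+2/p}{2/(np)+\psi(\nu,np)},\qquad\psi(\nu,a)=\frac{\mathbb E\operatorname{tr}(W^{-1}R^2)}{\mathbb E\operatorname{tr}R^2}.\tag{19}$$

Apply (15) in dimension $d_1$, with $\nu$ examples and penalty $(a/\nu)I$. It becomes
$$m\,\psi(\nu,a)=1+2\,\mathbb E^*_\nu\chi,\qquad\chi=\operatorname{tr}R+\frac{\operatorname{tr}R^3}{\operatorname{tr}R^2}.\tag{20}$$
Here $\mathbb E^*_\nu$ is expectation under the Wishart law reweighted in proportion to $\operatorname{tr}R^2$.

**Location.** We have $0<\chi<(d_1+1)/a$. Since $m+d_1+1=\nu\le n$,
$$\frac{1+2/p}n<\frac2{np}+\psi<\frac1m+\frac2{np}\cdot\frac\nu m\le\frac{1+2/p}m.$$
By (19), $m<N_n<n$.

As $p\to\infty$, (20) gives $\psi\to1/m$, so $N_n\to m$. If $n\ge d+6$, then $\mathbb E\operatorname{tr}W^{-3}<\infty$. In that case $\psi$ stays bounded as $p\to0$, so $N_n\to n$.

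**Monotonicity in $a$.** The quantity $\psi$ is the mean of $1/t$ under the expected spectral measure of $W$, reweighted by $(t+a)^{-2}$. Raising $a$ to $a'$ multiplies this weight by $((t+a)/(t+a'))^2$, which increases in $t$. Chebyshev's covariance inequality gives $\psi(\nu,a')\le\psi(\nu,a)$.

**Monotonicity in $\nu$.** Fix $a$. On the convex set $0<t_1<\dots<t_{d_1}$, the reweighted eigenvalue density is
$$\varrho_\nu(t)\propto\Big(\sum_ir_i^2\Big)\prod_it_i^{m/2}e^{-t_i/2}\prod_{i<j}(t_j-t_i),\qquad r_i=\frac1{t_i+a}.$$
For $i\ne j$,
$$\partial_i\partial_j\log\varrho_\nu=\frac{r_i^2r_j^2}{(r_i-r_j)^2}-\frac{4r_i^3r_j^3}{(\sum_lr_l^2)^2}\ge0,$$
because $(r_i^2+r_j^2)^2=((r_i-r_j)^2+2r_ir_j)^2\ge8r_ir_j(r_i-r_j)^2$.

The set of ordered eigenvalues is closed under coordinatewise minima and maxima. For two of its points $t,t'$, integrate the mixed derivatives over the parallelogram with vertices $t\wedge t'$, $t$, $t\vee t'$, $t'$. Its two edge directions are nonnegative and have disjoint supports, so
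$$\varrho_\nu(t\vee t')\varrho_\nu(t\wedge t')\ge\varrho_\nu(t)\varrho_\nu(t').$$
The inequality persists when $\varrho_\nu$ is extended by zero. The FKG inequality states that, under any density with this property, two coordinatewise increasing square-integrable functions have nonnegative covariance (Karlin & Rinott, 1980).

The bounded function $\chi$ decreases in each $t_i$. Indeed, put $u=r_i/\|r\|$ and use $\sum_lr_l^3\le\|r\|^3$:
$$\frac{\partial\chi}{\partial r_i}=1+\frac{3r_i^2}{\|r\|^2}-\frac{2r_i\sum_lr_l^3}{\|r\|^4}\ge1+3u^2-2u>0.$$
Passing from $\nu$ to $\nu+1$ reweights $\varrho_\nu$ by the increasing function $\prod_it_i^{1/2}$. FKG therefore gives $\mathbb E^*_{\nu+1}\chi\le\mathbb E^*_\nu\chi$. Since $m$ increases by one, (20) gives $\psi(\nu+1,a)<\psi(\nu,a)$.

Together, these steps show that $\psi(\nu+1,a+p)<\psi(\nu,a)$. By (19), $N_{n+1}>N_n$. Lemma 2 gives the stated signs. □

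### A.7 Sharpness (Proposition 7)

**Parts (i) and (ii).** Take $\phi(x)=x\sim\mathcal N(0,I)$ and
$$P=\operatorname{diag}(1/\varepsilon,\varepsilon,\dots,\varepsilon),\qquad\theta=e_2/\varepsilon,\qquad0<\varepsilon<1.$$
To realize this penalty, set $\hat V\equiv1$ and $\lambda=1/(4\varepsilon)$. Let the augmentation flip coordinate $j$ independently with probability $\varepsilon p_j$. This preserves the input law and gives $\lambda\Sigma_{\hat V}=P$.

We have $P\theta=e_2$. As $\varepsilon\to0$, both $b$ and $g$ tend to $1$. Also $Q\to\operatorname{diag}(0,S_-^{-1})$, where $S_-$ omits the first row and column of $S$. For $n\ge d+4$, dominated convergence applies because $\|Q\|\le\|S^{-1}\|\in L^2$.

A standard $q$-dimensional Wishart matrix with $n>q+3$ degrees of freedom satisfies (von Rosen, 1988)
$$\mathbb EW^{-1}=\frac I{n-q-1},\qquad\mathbb EW^{-2}=\frac{(n-1)I}{(n-q)(n-q-1)(n-q-3)}.$$
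With $r=n-d$, it follows that
$$b_n\to\frac{n^2(n-1)}{(r+1)r(r-2)},\qquad g_n\to n\Big(\frac d{r-1}-\frac{d-1}r\Big)=\frac{n(n-1)}{r(r-1)}.$$
Hence
$$N_n\to\frac{n^2}{n-d}\Big(1-\frac2{r(r-1)}\Big)^{-1}.\tag{21}$$
This proves (ii), since at $n=2d+c$ we have $n^2/(n-d)-n=d(2d+c)/(d+c)\ge2d-c$.

Both factors in (21) strictly decrease on $d+4\le n\le2d$. For small enough $\varepsilon$, so does $N_n$ on this finite range. Choose $\sigma$ so that $N_{2d}<n_0<N_{2d-1}$. Lemma 2 gives the signs up to $2d$, and Theorem 5 gives harm for all large $n$. This proves (i).

**Part (iii).** Let $z=\varsigma\zeta$, where $\zeta\sim\mathcal N(0,I)$. Choose an independent scalar $\varsigma$ with $\varsigma^2\ge1/2$, $\mathbb E\varsigma^2=1$ and $\mathbb E\varsigma^4=K/3$. A law on at most two points suffices. The fourth-moment constant is $K$. The matrix $S_n$ dominates half a Gaussian sample covariance, so (17) gives an absolute $M$ with $n_1=2d+O(1)$.

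Take $P=pI$ and let $p\to\infty$. Then $b_n/b\to1$, $g\to d$ and $g_n\to\mathbb E\operatorname{tr}S_n^{-1}$. Since $\mathbb ES_n=I$,
$$n-N_n\ \to\ \frac{n(\mathbb E\operatorname{tr}S_n^{-1}-d)}{\mathbb E\operatorname{tr}S_n^{-1}}=\frac{\mathbb E\big[n\operatorname{tr}((S_n-I)^2S_n^{-1})\big]}{\mathbb E\operatorname{tr}S_n^{-1}}.$$
As $n\to\infty$, the denominator tends to $d$ by uniform integrability. By the central limit theorem and Fatou's lemma, the numerator has lower limit at least $\mathbb E\|z\|^4-d=Kd(d+2)/3-d$. Dividing by $d$ proves (iii). □
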